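\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{booktabs}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newtheorem{hypo}[theorem]{Hypothesis}

\title{Wait for My Signal:\\ Conditional Lower Bounds on Opacity Verification between One and Two Observable Events}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Opacity Verification between One and Two Observable Events}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Formal languages and automata theory}
\keywords{Opacity, finite automata, fine-grained complexity, Landau's function}

\begin{document}
\maketitle

\begin{abstract}
A system is opaque if no observation of its behaviour gives its secret away. Current-state opacity of an $n$-state automaton can be verified in time $2^{O((n\log n)^{1/3})}$ if there is one observable event. With two, it takes exponential time under the Exponential Time Hypothesis (ETH). We determine how the complexity grows between these cases. We regard one event as a clock tick and the other as a signal, and ask whether the secret is safe from all observations with at most $d$ signals, where $d=d(n)\ge1$ satisfies mild regularity conditions.

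Under ETH, the optimal running time is $2^{\Theta(\min\{n,\,d\sqrt{n\log n}\})}$. Under the Strong ETH, we also find the constant in the exponent in two ranges. If $d$ tends to infinity and is $o(\sqrt{n/\log n})$, the optimal time is $\exp((1\pm o(1))\,d\sqrt{n\ln n})$, essentially the $d$th power of Landau's function. If $d=\omega(\sqrt{n/\log n})$, it is $2^{(1\pm o(1))n}$. Where the two bounds meet, both can be beaten by an exponential factor. For initial-and-final-state opacity with polynomially many kinds of signal, the first bound stays optimal under the Strong ETH up to $d=n^{3/2-\gamma}$, for every $\gamma>0$.
\end{abstract}

\section{Introduction}
Opacity expresses that an intruder who knows a system and sees some of its events can never be sure of a secret. The secret may concern the current state, the initial state, both of them, an earlier state, or the whole run; see the survey of Jacob et al.~\cite{JLF}. For nondeterministic finite automata (NFAs), most of these notions are verified by the subset construction in time $O^*(2^n)$, where $n$ is the number of states.

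Balun, Masopust, and Osi\v{c}ka~\cite{BMO} asked how much faster this can be done. Under the Strong Exponential Time Hypothesis (SETH), they excluded time $O^*(2^{n/(2+\eps)})$, using an alphabet that grows with the instance. For two observable events, they excluded time $2^{o(n)}$ under the Exponential Time Hypothesis (ETH), building on Fernau and Krebs~\cite{FK}. They left open whether the SETH bound can be raised and whether it holds for a fixed alphabet.

The alphabet cannot be reduced to a single event. Czerwi\'nski et al.~\cite{Cz} decide the inclusion of unary NFAs, and hence current-state opacity with one observable event, in time $2^{O((n\log n)^{1/3})}$. The second event is therefore the source of the exponential cost. In this paper, we ask \emph{how often it has to occur}, and what each occurrence costs.

We call one observable event the \emph{tick} and the others \emph{signals}, and we consider observations with at most $d$ signals and any number of ticks. This models an intruder who has a clock but can record only $d$ other events. Andr\'e et al.~\cite{ADL} use a similar attack budget to make opacity of timed automata decidable. For the size of deterministic automata, behaviour between the unary and the general case is known from bounded languages~\cite{HKMW}. We are not aware of an earlier analysis of the running time as a function of $d$.

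Let $g(n)$ be Landau's function, the largest order of a permutation of $n$ elements, and let
\[
  \lambda=\lambda(n)=\sqrt{n\ln n}\,/\ln 2 ,\qquad\text{so that}\qquad g(n)=2^{(1+o(1))\lambda}.
\]
An automaton can distinguish at most $n^2+g(n)$ waiting times between two signals. Trying all of them takes time about $2^{d\lambda}$ when $d$ is large. We show that, for budgets $d=d(n)$ that are regular in the sense of Definition~\ref{def:budget}, the better of this search and the subset construction is essentially optimal.

Under ETH, the exponent for current-state opacity is $\Theta(\min\{n,d\lambda\})$ for every $d\ge1$ (Theorem~\ref{thm:eth}). Thus a single signal raises the exponent from at most $(n\log n)^{1/3}$ to $(n\log n)^{1/2}$, up to constants, and the problem is exponential only once $d$ has order $\sqrt{n/\log n}$. Under SETH, the exponent is asymptotically $d\lambda$ if $d\to\infty$ and $d\lambda=o(n)$, and asymptotically $n$ if $d\lambda=\omega(n)$ (Theorem~\ref{thm:seth}). The range between the two must be treated separately: if $d\lambda/n$ tends to a constant in $(0,1]$, there is a faster algorithm (Proposition~\ref{prop:cross}). These results use only two observable events. For initial-and-final-state opacity over larger alphabets, the exponent $d\lambda$ stays optimal under SETH almost up to $n^2$ (Theorem~\ref{thm:ifo}). Table~\ref{tab} gives an overview.

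As a by-product, SETH excludes time $O^*(2^{(1-\eps)n})$ for unrestricted current-state opacity, and for NFA universality, over a binary alphabet (Corollary~\ref{cor:univ}). This answers the two questions of~\cite{BMO} mentioned above.

Storing bits in residues modulo primes goes back to Stockmeyer and Meyer~\cite{SM}, and Fernau and Krebs~\cite{FK} use chains of states to compare distant positions of a string. We also use Berger's code~\cite{Berger} and the graphs of Ruzsa and Szemer\'edi~\cite{RS}. The main new step is Lemma~\ref{lem:sim}. It lets one set of prime cycles read a fresh part of an assignment at almost every signal, although the transitions under the signal never change.

\begin{table}\centering
\begin{tabular}{@{}llll@{}}
\toprule
Notion & Number of signals & Excluded time & Upper bound\\
\midrule
CSO & $d=0$ & $2^{o(n^{1/3})}$ (ETH)~\cite{FK} & $2^{O((n\log n)^{1/3})}$~\cite{Cz}\\
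CSO & $d\ge1$ & $2^{o(\min\{n,d\lambda\})}$ (ETH) & $2^{O(\min\{n,d\lambda\})}$\\
CSO & $d\to\infty$, $d\lambda=o(n)$ & $2^{(1-\eps)d\lambda}$ (SETH) & $2^{(1+o(1))d\lambda}$\\
CSO & $d\lambda\sim\alpha n$, $0<\alpha\le1$ & $2^{o(n)}$ (ETH) & $2^{(1-\beta)\alpha n}$\\
CSO & $d\lambda=\omega(n)$ & $2^{(1-\eps)n}$ (SETH) & $O^*(2^n)$\\
IFO & $d\to\infty$, $d\le n^{3/2-\gamma}$ & $2^{(1-\eps)d\lambda}$ (SETH) & $2^{(1+o(1))d\lambda}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Verifying current-state opacity (CSO) with two observable events, and initial-and-final-state opacity (IFO) with polynomially many, against observations with at most $d$ signals. Here $\eps,\gamma>0$ are arbitrary and $\beta>0$ depends on $\alpha$.}
\label{tab}
\end{table}

\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$, and $\log$ is the binary logarithm. The notation $O^*$ hides factors polynomial in the input size.

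An NFA $\A=(Q,\Sigma,\delta,I)$ has states $Q$, alphabet $\Sigma$, transition function $\delta$, and initial states $I$. Its \emph{configuration} after a string $w$ is $\delta(I,w)$, and we picture a \emph{token} on each state of the configuration. The string $w$ \emph{kills} $\A$ if $\delta(I,w)=\emptyset$. For a set $\Gamma\subseteq\Sigma$ of observable events, the projection $P\colon\Sigma^*\to\Gamma^*$ erases all other events. For an \emph{observation} $w\in\Gamma^*$, let $M_w$ be the set of pairs $(p,q)$ such that some string with projection $w$ leads from $p$ to $q$. Then $M_{vw}$ is the composition of $M_v$ and $M_w$.

The powers of a relation on $n$ points are periodic from the exponent $(n-1)^2+1$ on, with period at most $g(n)$~\cite{DKR,Mar}. The estimate $\ln g(n)\sim\sqrt{n\ln n}$ is due to Landau~\cite{Lan}.

We use the hypotheses of Impagliazzo and Paturi~\cite{IP}, where $N$ is the number of variables.

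\begin{hypo}[ETH]
For some $\eta>0$, no algorithm solves 3-SAT in time $O(2^{\eta N})$.
\end{hypo}

\begin{hypo}[SETH]
For each $\eta>0$ there is a $k$ such that no algorithm solves $k$-SAT in time $O(2^{(1-\eta)N})$.
\end{hypo}

A \emph{$(k,\Delta)$-formula} is a CNF formula in which each clause has between $1$ and $k$ literals, on distinct variables, and each variable occurs in at most $\Delta$ clauses. It has at most $\Delta N$ clauses. Its variables can be greedily coloured with $k\Delta$ colours so that no clause contains a colour twice.

\begin{lemma}[Sparsification~\cite{IPZ,CIP}]\label{lem:sparse}
For all $k$ and $\eta>0$ there is a $\Delta$ such that satisfiability of a $k$-CNF formula with $N$ variables reduces, in time $O^*(2^{\eta N})$, to deciding whether one of at most $2^{\eta N}$ $(k,\Delta)$-formulas with $N$ variables is satisfiable.
\end{lemma}

\section{Opacity Definitions}
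We consider the notions of~\cite{BMO} and describe each by the observations that violate it. The subscripts $S$ and $NS$ mark disjoint secret and non-secret sets.

\begin{definition}
An observation $w$ \emph{violates}
\begin{itemize}
\item \emph{current-state opacity} (CSO) if $M_w$ meets $I\times Q_S$ but not $I\times Q_{NS}$;
\item \emph{initial-state opacity} (ISO) if $M_w$ meets $I_S\times Q$ but not $I_{NS}\times Q$;
\item \emph{initial-and-final-state opacity} (IFO) if $M_w$ meets the set of pairs $IQ_S$ but not $IQ_{NS}$;
\item \emph{language-based opacity} (LBO) if $w\in P(L_S)\setminus P(L_{NS})$, where each of the two languages is given by a set of initial and a set of accepting states of $\A$;
\item \emph{$\ell$-step opacity} ($\ell$-SO), for $\ell\in\mathbb N\cup\{\infty\}$, if $w=w_1w_2$ with $|w_2|\le\ell$, and the set of states that lie in the image of $I$ under $M_{w_1}$ and in the domain of $M_{w_2}$ meets $Q_S$ but not $Q_{NS}$.
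\end{itemize}
The automaton is \emph{opaque} in the respective sense if there is no violating observation.
\end{definition}

We fix an event $a\in\Gamma$, the \emph{tick}, and call the other observable events \emph{signals}. An instance is \emph{binary} if $\Gamma=\{a,b\}$.

\begin{definition}\label{def:budget}
A \emph{budget} is a function $d\colon\mathbb N\to\{1,2,\dots\}$ that is polynomially bounded, is computable in time polynomial in $n$, and satisfies $d(n+1)/d(n)\to1$. For a notion $X$ of opacity, the problem $X_d$ is to decide whether a given $n$-state instance has no violating observation with at most $d(n)$ signals.
\end{definition}

Positive integer constants, $\lceil\log (n+2)\rceil$, and $\lceil\sqrt[3]{n+1}\,\rceil$ are examples of budgets. Two simple algorithms give the upper bounds.

\begin{proposition}\label{prop:upper}
Let $d$ be a budget and let $|\Gamma|$ be polynomial in $n$. For each notion $X$ above, $X_d$ can be decided in time $O^*(2^{(1+o(1))(d+2)\lambda})$. If $X$ is not IFO, it can also be decided in time $O^*(2^n)$.
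\end{proposition}
\begin{proof}
Every run of ticks can be shortened to fewer than $t^*=n^2+g(n)$ ticks without changing its relation. There are at most $(d+1)|\Gamma|^d(t^*)^{d+1}$ observations with at most $d$ signals and such short runs. Each is checked in polynomial time by repeated squaring. For $\ell$-SO we enumerate the pairs $(w_1,w_2)$, which adds one run of ticks; shortening preserves $|w_2|\le\ell$.

For the second bound, we search the product of the subset automaton, one copy of $\A$ for the secret run, and a counter of signals. For $\ell$-SO, a second, breadth-first search starts from the results of the first and finds a shortest $w_2$.
\end{proof}

\section{Lower Bounds under Strong Exponential Time Hypothesis}
Our main result says that neither exponent of Proposition~\ref{prop:upper} can be improved by a constant factor in the range where it is clearly the smaller one, provided that $d$ is large.

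\begin{theorem}\label{thm:seth}
Assume SETH. For every $\eps>0$ there is a constant $D$ such that the following holds for every budget $d$, already for binary instances without unobservable events.
\begin{enumerate}
\item If $D\le d(n)\le n/(D\lambda)$ for all large $n$, then CSO$_d$ cannot be decided in time $O^*(2^{(1-\eps)d\lambda})$.
\item If $d(n)\ge Dn/\lambda$ for all large $n$, then CSO$_d$ cannot be decided in time $O^*(2^{(1-\eps)n})$.
\end{enumerate}
\end{theorem}

We say that an NFA over $\{a,b\}$ \emph{encodes} a formula $\varphi$ \emph{with $m$ signals} if two conditions hold. If $\varphi$ is unsatisfiable, no string kills the NFA. If $\varphi$ is satisfiable, the NFA is killed by a string that ends with $b$ and has at most $m$ signals.

The idea is to spend nearly all states on cycles of prime lengths, so that each waiting time spells out almost $\lambda$ bits of an assignment. Each clause is represented by a token that visits these cycles whenever one of its variables is being spelled out. The token survives a visit only if the literal is false. A token that survives all its visits enters a sink, and the automaton can no longer be killed.

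\subparagraph*{Reading bits from a waiting time.}
A \emph{wheel} of size $p$ is a set of states, its \emph{positions}, identified with $\mathbb Z_p$, on which $a$ acts by $x\mapsto x+1$. A \emph{cell} is a wheel of size one. All our automata are disjoint unions of wheels, so only the transitions under signals remain to be defined. A \emph{step} is a string $a^tb$, and $t$ is its \emph{waiting time}. A token is \emph{at a state in a step} if it is there when the step begins.

Fix $\Delta$. For a large integer $W$, let
\[
 u=\lfloor\log W-3\log\log W\rfloor,\qquad R=2^u,\qquad r=\lceil W/u\rceil,\qquad E=(2\Delta+4)uR .
\]
Let $p_1<\dots<p_r$ be the $r$ least primes above $W/\log W$. The \emph{prime wheels} have these sizes, and $S(W)=p_1+\dots+p_r$ states in total. The proofs of all claims are in the appendix.

\begin{claim}\label{cl:size}
For large $W$, we have $p_1>2E+R+1$. For every fixed $\theta>0$, we have $S(\lceil\theta\lambda(n)\rceil)=(\theta^2+o(1))n$.
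\end{claim}

A waiting time $t$ is \emph{legal} if $t\bmod p_j<R$ for all $j$. Its \emph{content} is the concatenation of the $u$-bit expansions of these residues, and its \emph{frame} consists of the first $W$ bits of the content. By the Chinese remainder theorem, every string of $ru$ bits is the content of a legal $t$. We may also prescribe $t$ modulo any positive $K<p_1$.

Positions $0,\dots,E-1$ of a prime wheel form $(2\Delta+4)u$ arcs of length $R$. An arc with first position $x_0$ can serve as a \emph{test} for any property of the residue. Its \emph{entry} is $x_0$, and its \emph{exits} are the positions $x_0+x$ for those $x<R$ that have the property. Within an arc, only the exits get transitions under signals. So in a step with a legal waiting time, a token at the entry stays in the arc, and it moves on exactly if the residue has the property.

On the wheel of size $p_j$, positions $E$ and $p_j-1$ are \emph{alarms}, and positions $E+1,\dots,p_j-1-R$ are \emph{guards}. Outside the arcs, only the alarms get transitions under signals.

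\begin{claim}\label{cl:guard}
Put a token on every guard and read $a^t$. Then some token is on an alarm if and only if $t$ is illegal. If $t$ is legal, no token is in an arc.
\end{claim}

\subparagraph*{Checking a formula.}
Consider variables $y[\rho,i,j]$ with \emph{round} $\rho\in[T]$, \emph{row} $i\in[h]$, and \emph{column} $j\in[W]$. A CNF formula over them with non-empty clauses is \emph{scheduled} if no clause has two literals from the same round and each variable occurs in at most $\Delta$ clauses. A clause \emph{spans} all rounds from that of its first literal to that of its last. The \emph{width} of the formula is the largest number of clauses that span one round. A round is \emph{busy} if one of its variables occurs in the formula. An assignment is \emph{$\pi$-periodic} if $y[\rho,i,j]=y[\rho+\pi,i,j]$ whenever both sides are defined.

\begin{lemma}\label{lem:sim}
Fix $\Delta$ and $T$, and let $W$ be large enough. Let $\psi$ be a scheduled formula of width at most $V$ with at most $B$ busy rounds, where $1\le B\le T$. In time polynomial in $h$, $W$, and $V$, one can construct an NFA that encodes $\psi$ with $m=(T+1)(h+4)$ signals and has
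\[
  S(W)+O\bigl(\sqrt B\,(\Delta hW+V)\bigr)
\]
states, where the hidden constant is absolute. For $\pi\in[T]$, with $(1+o(1))\pi(h+4)W$ further states, the same holds when only $\pi$-periodic assignments count as satisfying.
\end{lemma}
\begin{proof}
We group the first $m$ steps of the input into $T+1$ rounds, each with \emph{phases} $0,\dots,h+3$. For $\rho\le T$ and $i\in[h]$, the frame in phase $i$ of round $\rho$ gives the values of $y[\rho,i,1],\dots,y[\rho,i,W]$. Round $T+1$ is not busy.

The NFA consists of the prime wheels, a cell $q_{ns}$, and three parts described below: the lanes, the switch, and the controller. The cell $q_{ns}$ has a loop under $b$, and all alarms go to it under $b$.

\medskip\noindent\emph{Lanes.}
There are $\Delta$ \emph{testing lanes} for each column and each sign of a literal, and $\lceil V/h\rceil$ \emph{idle lanes}. A lane has \emph{stations} $-h,\dots,h$, and $b$ leads from each station but the last to the next one. All stations are cells, except station $0$ of a testing lane. That station is a test for the property that a literal of the lane's column and sign is false in the frame. It is entered at its entry and left from its exits. This uses at most $2\Delta u$ arcs of each prime wheel.

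A \emph{slot} is a lane together with a row $i\in[h]$. Its \emph{start} is station $-i$ and its \emph{end} is station $h+1-i$; both are cells. A token at the start in phase $0$ is at station $0$ in phase $i$. Unless it fails the test, it is at the end in phase $h+1$.

The spans are intervals and there are at least $V$ idle slots. We can therefore greedily give each clause an idle slot so that clauses spanning a common round get different slots. For a round $\rho$ spanned by a clause $C$, we define a slot $\sigma_\rho(C)$ as follows.
\begin{itemize}
\item If $C$ has no literal in round $\rho$, then $\sigma_\rho(C)$ is the idle slot of $C$.
\item Otherwise, $\sigma_\rho(C)$ is a testing slot with the row, column, and sign of that literal. Since a variable occurs at most $\Delta$ times, we can choose different slots for different clauses.
\end{itemize}
If $\rho$ is the last round of $C$, we put $\sigma_{\rho+1}(C)=\bot$.

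For $\rho\in[T]$, we define a partial function $F_\rho$ on slots. If neither $\rho$ nor $\rho+1$ is busy, $F_\rho$ is the identity on the idle slots. Otherwise, it consists of the pairs $(\sigma_\rho(C),\sigma_{\rho+1}(C))$ for the clauses $C$ spanning $\rho$. In both cases,
\begin{equation}\label{eq:F}
  F_\rho(\sigma_\rho(C))=\sigma_{\rho+1}(C)\qquad\text{for every clause $C$ spanning $\rho$.}
\end{equation}
There are at most $2B+1$ distinct functions $F_\rho$. Let $K=\lceil\sqrt{2B+1}\,\rceil+1$, and give the distinct functions distinct \emph{addresses} $(\mu,\nu)\in[K-1]^2$.

\medskip\noindent\emph{Switch.}
For each slot $\sigma$ there are wheels $X_\sigma$ and $Y_\sigma$ of size $K$, and there is one more such wheel $Y_\bot$. We add the following transitions under $b$:
\begin{itemize}
\item from the end of $\sigma$ to position $0$ of $X_\sigma$;
\item from position $\mu$ of $X_\sigma$ to position $-\nu$ of $Y_{F(\sigma)}$, whenever $F$ has address $(\mu,\nu)$ and $F(\sigma)$ is defined;
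\item from position $0$ of $Y_\sigma$ to the start of $\sigma$, and from position $0$ of $Y_\bot$ to $q_{ns}$.
\end{itemize}

\noindent\emph{Controller.}
Each step $\tau\in[m]$ has a prescribed residue $\kappa_\tau\in\mathbb Z_K$. In phases $h+2$ and $h+3$ of a round $\rho\le T$, these residues are the first and the second component of the address of $F_\rho$. In all other steps, $\kappa_\tau=0$.

For each $\tau$ there is a wheel $Z_\tau$ of size $K$. Under $b$, its position $\kappa_\tau$ goes to all states of a set $I_{\tau+1}$, and its other positions go to $q_{ns}$. We put $I_{m+1}=\emptyset$. For $\tau\le m$, the set $I_\tau$ consists of position $0$ of $Z_\tau$, all guards, and, if $\tau$ is phase $0$ of round $\rho$, the start of $\sigma_\rho(C)$ for each clause $C$ whose first round is $\rho$. The set of initial states is $I_1$.

\medskip
There are at most $2\Delta hW+V+h$ slots, and the lanes and the switch have $O(K)$ states per slot. The controller has $mK=O(ThK)$ states, and $T\le W$. This gives the stated size.

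Call $a^{t_1}b\cdots a^{t_m}b$ \emph{proper} if every $t_\tau$ is legal and $t_\tau\equiv\kappa_\tau\pmod K$. Every assignment is given by some proper string. As long as fewer than $m$ signals have been read, there is a token in the controller or on $q_{ns}$. If the first $m$ steps are not proper, then in the first offending step the controller or, by Claim~\ref{cl:guard}, a guard sends a token to $q_{ns}$, where it stays. Hence every killing string has a proper prefix. The next two claims describe the computation on proper strings.

\begin{claim}\label{cl:switch}
On a proper string, a token at the end of a slot $\sigma$ in phase $h+1$ of a round $\rho\le T$ yields a token at the start of $F_\rho(\sigma)$ in phase $0$ of round $\rho+1$. If $F_\rho(\sigma)=\bot$, it yields a token on $q_{ns}$ instead, and if $F_\rho(\sigma)$ is undefined, it yields none. No other token leaves the switch.
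\end{claim}

\begin{claim}\label{cl:run}
The configuration after a proper string is $\emptyset$ if the assignment given by the string satisfies $\psi$, and $\{q_{ns}\}$ otherwise.
\end{claim}

Thus the NFA encodes $\psi$ with $m$ signals.

It remains to enforce periodicity. The \emph{Berger code} of a $u$-bit string is the string followed by its number of zeros in binary. It has length $u'=u+\lceil\log(u+1)\rceil\le2u$. If the code of $x$ is bitwise at most that of $x'$, then $x=x'$. Indeed, the first $u$ bits show that $x\le x'$ bitwise, and the remaining bits show that $x$ has no more zeros than $x'$.

Let $H=\pi(h+4)$. For each prime wheel and each $l\in[u']$, we add a path under $b$. It begins with a test that bit $l$ of the code of the residue is $1$. It continues through $H-1$ new cells and a test that this bit is $0$, and it ends in $q_{ns}$. The entry of the first test is added to $I_\tau$ for all $\tau\le m-H$. This uses at most $4u$ more arcs of each wheel and $ru'(H-1)\le(1+o(1))WH$ new states.

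On a proper string, a token that enters such a path in step $\tau$ reaches $q_{ns}$ exactly if the bit is $1$ in step $\tau$ and $0$ in step $\tau+H$. Otherwise it has disappeared by the end of step $\tau+H\le m$. So none of these tokens reaches $q_{ns}$ if and only if $t_\tau$ and $t_{\tau+H}$ have equal contents for all $\tau\le m-H$. This condition makes the assignment $\pi$-periodic. Conversely, a $\pi$-periodic assignment is given by a proper string that meets the condition: we extend the assignment periodically to round $T+1$ and set all unused bits to $0$.
\end{proof}

\begin{example}
Let $h=2$ and $C=y[1,2,5]\vee\neg y[3,1,7]$. The token of $C$ begins at station $-2$ of a lane for positive literals of column $5$. It passes the test in phase $2$ if the fifth bit of the frame is $0$. In phases $4$ and $5$, the switch moves it to an idle slot, where it spends round $2$. The switch then moves it to station $-1$ of a lane for negative literals of column $7$. If the seventh bit in phase $1$ of round $3$ is $1$, it passes the test, and the switch sends it to $q_{ns}$.
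\end{example}

We apply Lemma~\ref{lem:sim} in two ways. With few signals, the assignment is read once and the prime wheels take almost all states.

\begin{lemma}\label{lem:few}
For all $k$, $\Delta$, and $\eta\in(0,1)$ there is a $D$ such that the following holds for all large $n$ and all integers $d$ with $D\le d\le n/(D\lambda)$. For every $(k,\Delta)$-formula with $N\le(1-\eta)d\lambda$ variables, one can construct in time polynomial in $n$ an NFA with at most $n-2$ states that encodes it with $d$ signals.
\end{lemma}
\begin{proof}
Let $\chi=k\Delta$ and $\theta=1-\eta/4$, and fix $T$ with $(\chi+1)/(T+1)\le\eta/4$. Put $W=\lceil\theta\lambda\rceil$ and $h=\lfloor d/(T+1)\rfloor-4$, so that $(T+1)(h+4)\le d$. If $D\ge20T/\eta$, then
\[
 (T-\chi)h\ \ge\ \frac{T-\chi}{T+1}\,d-5T\ \ge\ (1-\eta/2)\,d .
\]
Hence $h\ge1$ and $(T-\chi)hW\ge N$. Colour the variables with $\chi$ colours so that no clause contains a colour twice, and cut each colour class into groups of at most $hW$ variables. There are at most $N/(hW)+\chi\le T$ groups, and we place each in its own round.

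The resulting formula is scheduled and has width at most $\Delta N$. Both $hW$ and $N$ are at most $d\lambda\le n/D$. By Lemma~\ref{lem:sim} and Claim~\ref{cl:size}, the NFA has $(\theta^2+o(1))n+O(\sqrt T\Delta/D)\,n$ states. This is at most $n-2$ if $D$ and $n$ are large.
\end{proof}

With many signals, the assignment is read repeatedly, and the paths that enforce periodicity take almost all states. The clauses are checked in small batches that share the lanes. The factor $\sqrt B$ in Lemma~\ref{lem:sim} is what keeps the switch small.

\begin{lemma}\label{lem:many}
For all $k$, $\Delta$, and $\eta\in(0,1)$ there is a $D$ such that the following holds for all large $n$. For every $(k,\Delta)$-formula with $N\le(1-\eta)n$ variables, one can construct in time polynomial in $n$ an NFA with at most $n-2$ states that encodes it with $\lfloor Dn/\lambda\rfloor$ signals.
\end{lemma}
\begin{proof}
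By adding unused variables, we may assume $N=\lfloor(1-\eta)n\rfloor$. For a constant $J$ chosen below, put
\[
 \pi=J^k,\qquad W=\lceil\sqrt{\eta}\,\lambda/2\rceil,\qquad h=\lceil N/(\pi W)\rceil .
\]
Then $N\le\pi hW$ and $\pi(h+4)W=N+o(n)$. We place the variables in $\pi$ rounds, which form a \emph{pass}, and divide the pass into $J$ \emph{zones} of $\pi/J$ rounds.

The \emph{type} of a clause lists the zones of its literals, padded to length $k$ with the first zone. There are at most $\pi$ types. Cut the clauses of each type into \emph{batches} of at most $hW$ clauses. This gives at most $\Delta N/(hW)+\pi\le(\Delta+1)\pi$ batches.

We take $k(\Delta+1)\pi$ copies of the pass, that is, $T=k(\Delta+1)\pi^2$ rounds, and give each batch $k$ consecutive passes of its own. In each clause, we replace the $l$th literal by its copy in the $l$th pass of the clause's batch. The new formula is scheduled and has width at most $hW$. It has a $\pi$-periodic satisfying assignment if and only if the original formula is satisfiable.

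In each pass, all busy rounds lie in one zone, so we may take $B=T/J$. Then
\[
 \sqrt B\,hW\le(1+o(1))\sqrt{k(\Delta+1)/J}\;N .
\]
By Lemma~\ref{lem:sim} and Claim~\ref{cl:size}, the number of states is at most
\[
 (\eta/4+o(1))\,n+N+O\bigl(\Delta\sqrt{k\Delta/J}\bigr)\,n .
\]
This is at most $n-2$ if $J$ and $n$ are large. Since $T$ is a constant, the number $(T+1)(h+4)$ of signals is $O(n/\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Let $\N$ encode $\varphi$ with $m$ signals. We turn it into an instance of CSO. Add an initial state $q_s$ with loops under $a$ and $b$. Declare non-secret those states of $\N$ that have an outgoing transition under $b$, and declare all other states secret. Then
\begin{equation}\label{eq:cso}
  w\text{ violates CSO}\iff wb\text{ kills }\N .
\end{equation}
So the instance is opaque if $\varphi$ is unsatisfiable. Otherwise it has a violating observation with at most $m-1$ signals. Isolated states can be added to reach exactly $n$ states.

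We may assume $\eps<1$. Let $\eta=\eps/4$, and use SETH to choose $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\eta)N})$. Take $\Delta$ from Lemma~\ref{lem:sparse}, and let $D$ be the larger of the constants of Lemmas~\ref{lem:few} and~\ref{lem:many}. Put $f(n)=d(n)\lambda(n)$ in the first case of the theorem and $f(n)=n$ in the second. Suppose that CSO$_d$ can be decided in time $O^*(2^{(1-\eps)f(n)})$.

Given a $k$-CNF formula with $N$ variables, take the least $n$ with $(1-\eta)f(n)\ge N$. Then $n=O(N^2)$. Since $f(n+1)/f(n)\to1$, we also have $f(n)=(1+o(1))N/(1-\eta)$. Sparsify the formula, and turn each resulting formula into an $n$-state instance of CSO$_d$ using Lemma~\ref{lem:few} or Lemma~\ref{lem:many}. As $(1-4\eta)/(1-\eta)\le1-3\eta$, solving all these instances takes time $2^{(1-2\eta+o(1))N}$. This contradicts the choice of $k$.
\end{proof}

The other notions follow as in~\cite{BMO}.

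\begin{corollary}\label{cor:seth}
Theorem~\ref{thm:seth} also holds for ISO, IFO, and $\ell$-SO, for every $\ell\in\mathbb N\cup\{\infty\}$. It holds for LBO if one unobservable event is allowed.
\end{corollary}
\begin{proof}
Let $\N$ have states $Q$ and initial states $I$, and add $q_s$ as before. For ISO, take $I_S=\{q_s\}$ and $I_{NS}=I$. For IFO, take $IQ_S=\{(q_s,q_s)\}$ and $IQ_{NS}=I\times Q$. For $\ell$-SO, take $Q_S=\{q_s\}$ and $Q_{NS}=Q$. For LBO, add one more initial state that goes to $q_s$ under an unobservable event $\#$. Take $L_S=\#\{a,b\}^*$, and let $L_{NS}$ consist of the strings that do not kill $\N$. In each case, the violating observations are exactly the strings that kill $\N$, and at most two states were added.
\end{proof}

Next we show that the constant $D$ in the first part of Theorem~\ref{thm:seth} has to depend on $\eps$, and that the two parts cannot be joined into one statement about $\min\{n,d\lambda\}$.

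\begin{proposition}\label{prop:cross}
For every $\alpha\in(0,1]$ there is a $\beta>0$ such that, for every budget with $d\lambda/n\to\alpha$, binary CSO$_d$ can be decided in time $O^*(2^{(1-\beta)\alpha n})$.
\end{proposition}
\begin{proof}
We use the algorithm for orthogonal vectors of Abboud et al.~\cite{AWY}, in the deterministic version of Chan and Williams~\cite{CW}. For every constant $c$ there is a $c'>0$ such that, given two lists of at most $L$ subsets of a set of size at most $c\log L$, one can decide in time $O(L^{2-c'})$ whether some set of the first list is disjoint from some set of the second.

Write an observation as $vw$, where $v$ has at most $\lfloor d/2\rfloor$ signals and $w$ has at most $\lceil d/2\rceil$. As in Proposition~\ref{prop:upper}, it suffices to try $L=2^{(\alpha/2+o(1))n}$ candidates for each half. For each state $q$ we form two lists. The first contains the images of $I$ under those $M_v$ for which the image contains $q$. The second contains the preimages of $Q_{NS}$ under those $M_w$ that relate $q$ to a secret state. A violating observation exists exactly if, for some $q$, the lists contain a disjoint pair. Since $n\le(3/\alpha)\log L$ for large $n$, the bound follows.
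\end{proof}

For IFO, no $O^*(2^n)$ algorithm is known; the standard ones take time $O^*(2^{n^2})$~\cite{BMO,MO}. We show that, with several kinds of signal, trying all waiting times remains optimal far beyond the threshold $d\approx n/\lambda$.

\begin{theorem}\label{thm:ifo}
Assume SETH. For all $\eps,\gamma>0$ there is a constant $D$ such that, for every budget with $D\le d(n)\le n^{3/2-\gamma}$ for all large $n$, the problem IFO$_d$ cannot be decided in time $O^*(2^{(1-\eps)d\lambda})$, even if $|\Sigma|\le d(n)+1$.
\end{theorem}
\begin{proof}
Choose $\eta$, $k$, and $\Delta$ as in the proof of Theorem~\ref{thm:seth}. By the calculation there, it suffices to turn a $(k,\Delta)$-formula $\varphi$ with $N\le(1-\eta)d\lambda$ variables into an instance with at most $n$ states. There may now be far more clauses than states. We therefore identify a clause by a path in a Ruzsa--Szemer\'edi graph~\cite{RS}, and let the non-secret pairs check that a token has followed a single path.

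Let $W=\lceil(1-\eta/2)\lambda\rceil$. Colour the variables as before, and cut each colour class into groups of at most $W$ variables. List the groups colour by colour, with an empty group between any two colours. There are $m\le N/W+2k\Delta$ groups. Since $N/W\le(1-\eta/2)d$, we have $m+1\le d$ if $D$ is large. The alphabet is $\{a,b_0,\dots,b_m\}$, all observable, and the intended observations are
\begin{equation}\label{eq:form}
  a^{t_0}b_0\,a^{t_1}b_1\cdots a^{t_m}b_m\,a^{t_{m+1}} .
\end{equation}
For $i\in[m]$, the frame of $t_i$ gives the values of group $i$. All states are initial and accepting. The only secret pair is $(q_s,q_s)$, where the cell $q_s$ has loops under all signals. So an observation is violating exactly if it realises no non-secret pair.

\medskip\noindent\emph{Format.}
Write the numbers $0,\dots,m+1$ with two digits in base $\lceil\sqrt{m+2}\,\rceil$. For each of the two places, take one cell per digit and a failure cell with loops under all signals. Under $b_i$, the cell of the digit of $i$ goes to that of $i+1$, and all other digit cells go to the failure cell. For each place, the non-secret pairs lead from the cell of $0$ to every cell of that place except the one for the digit of $m+1$. An observation avoids all these pairs exactly if it has the form~\eqref{eq:form}.

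Next take the prime wheels and two cells $q_g$ and $q_{ns}$ with loops under all signals. Under every signal, $q_g$ goes to all guards, and the alarms go to $q_{ns}$. The pair $(q_g,q_{ns})$ is non-secret. By Claim~\ref{cl:guard}, an observation~\eqref{eq:form} avoids it exactly if $t_1,\dots,t_m$ are legal.

\medskip\noindent\emph{Clauses.}
Behrend's construction~\cite{Beh} (see~\cite{Alon} for this form) gives, in time polynomial in $U$, a set $A\subseteq[U]$ of size $U^{1-o(1)}$ in which $s_1+\dots+s_k=ks$ implies $s_1=\dots=s_k=s$. Choose $U=N^{1/2+o(1)}$ with $U|A|\ge\Delta N$, and give each clause its own pair $(x,s)\in[U]\times A$. Add cells $v(l,y)$, for $0\le l\le k$ and $y\in[(k+1)U]$, with loops under all signals. For each column and sign, provide $\Delta$ tests that a literal of this column and sign is false.

Let the clause with pair $(x,s)$ have $k'$ literals, ordered by their groups. Put $v_l=v(l,x+ls)$ for $0\le l<k'$, and $v_{k'}=v(k,x+ks)$. If the $l$th literal is in group $i$, choose a test for it that no other clause uses for group $i$. Add a transition under $b_{i-1}$ from $v_{l-1}$ to the entry of the test, and transitions under $b_i$ from its exits to $v_l$. Declare the pair $(v_0,v_{k'})$ non-secret.

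Consider an observation~\eqref{eq:form} with legal $t_1,\dots,t_m$. The groups of two literals of a clause are never adjacent in the list. So if the clause is false, a token can pass all its tests in turn, and its pair is realised.

Conversely, take a run from $v(0,x)$ to $v(k,x+ks)$. Each passage through a test belongs to one literal of one clause, say with pair $(x',s')$. It adds some $j\ge1$ to the first coordinate and $js'$ to the second. Summing over the run expresses $ks$ as a sum of $k$ elements of $A$, so $s'=s$ in every passage. Then all visited cells have the form $v(l,x+ls)$, so $x'=x$ as well. The run therefore passes all tests of the clause with pair $(x,s)$, and this clause is false.

Hence a violating observation exists if and only if $\varphi$ is satisfiable, and each such observation has $m+1\le d$ signals. The number of states is $S(W)+O(k^2U)+O(\sqrt m)$. Since $N\le n^{2-\gamma+o(1)}$ and $m\le n^{3/2}$, this is $((1-\eta/2)^2+o(1))n\le n$.
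\end{proof}

\section{Lower Bounds under Exponential Time Hypothesis}
Theorem~\ref{thm:seth} says nothing about small constant budgets or about the range $d\lambda=\Theta(n)$. Under ETH we obtain the order of the exponent for all budgets, down to a single signal.

\begin{theorem}\label{thm:eth}
Assume ETH. There is an $\eps>0$ such that, for every budget $d$, binary CSO$_d$ cannot be decided in time $O^*(2^{\eps\min\{n,d\lambda\}})$.
\end{theorem}
\begin{proof}
Choose $\eta>0$ such that 3-SAT cannot be solved in time $O(2^{3\eta N})$, and take $\Delta$ from Lemma~\ref{lem:sparse} for $k=3$.

We first encode a $(3,\Delta)$-formula with $N\le\lambda/(6\Delta)$ variables with two signals. Let $W=\lceil\lambda/2\rceil$, and take two copies of the prime wheels, with $(1/2+o(1))n$ states in total. Here we use neither tests nor guards, and we read a position $x$ as the $u$-bit string $x\bmod R$.

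Each variable gets one bit of a wheel in the first copy. Each clause gets two bits of one wheel in the second copy. Every value of these two bits \emph{selects} a literal of the clause, and every literal is selected by some value. There is enough room, since $\Delta N\le W/3\le r\lfloor u/2\rfloor$.

Add cells $c_1$, $c_2$, and $q_{ns}$. The initial states are $c_1$ and position $0$ of each wheel in the first copy. The transitions under $b$ are the following:
\begin{itemize}
\item from position $x$ of a wheel in the first copy to position $-y$ of a wheel in the second copy, whenever $y$ selects a literal that $x$ makes false;
\item from position $0$ of each wheel in the second copy to $q_{ns}$;
\item from $c_1$ to $c_2$, and from $q_{ns}$ to itself.
\end{itemize}
Because of $c_1$ and $c_2$, a killing string has at least two signals. After $a^sba^tb$, the configuration is $\{q_{ns}\}$ if $t$ selects a literal that is false under the assignment given by $s$. Otherwise it is $\emptyset$. All assignments and selections occur, by the Chinese remainder theorem. So the NFA encodes the formula with two signals.

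Now let $f(n)=\min\{n,d(n)\lambda(n)\}$, and let $D\ge1$ be the constant of Lemma~\ref{lem:few} for the parameters $3$, $\Delta$, and $1/2$. If $d(n)<D$, the construction above handles $N\le f(n)/(6\Delta D)$ variables. If $d(n)\ge D$, we apply Lemma~\ref{lem:few} with $\min\{d(n),\lfloor n/(D\lambda)\rfloor\}$ signals, which handles $N\le f(n)/(4D)$ variables for large $n$.

Put $c=1/(6\Delta D)$. In both cases, a formula with $N\le cf(n)$ variables is encoded with $\max\{2,d(n)\}$ signals and at most $n-2$ states. By~\eqref{eq:cso}, this yields an instance of CSO$_d$, even if $d(n)=1$.

Let $\eps=\eta c$. Given $N$, take the least $n$ with $cf(n)\ge N$, so that $cf(n)=(1+o(1))N$. After sparsification, an algorithm with running time $O^*(2^{\eps f(n)})$ would solve 3-SAT in time $2^{(2\eta+o(1))N}$, a contradiction.
\end{proof}

Applying the proof of Corollary~\ref{cor:seth} to the same automata gives the following.

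\begin{corollary}
For budgets with $d(n)\ge2$, Theorem~\ref{thm:eth} also holds for ISO, IFO, LBO, and $\ell$-SO.
\end{corollary}

\section{Discussion and Conclusions}
We have measured how the cost of verifying opacity grows with the use of a second observable event. Under SETH, once the budget is large, each signal multiplies the running time for CSO by essentially $g(n)$, as long as the result stays well below $2^n$. Long waiting times are necessary for this: there are only $2^{O(d\log n)}$ binary observations of polynomial length with at most $d$ signals.

If we make the non-secret states in~\eqref{eq:cso} accepting, the violating observations become the rejected strings. Moreover, our instances for unsatisfiable formulas have no violating observation at all, whatever the number of signals. The reduction for the budget $d(n)=n+1$ therefore also applies to the unrestricted problems.

\begin{corollary}\label{cor:univ}
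Theorems~\ref{thm:seth} and~\ref{thm:eth} also hold for deciding whether an $n$-state NFA over $\{a,b\}$ accepts all strings with at most $d(n)$ occurrences of $b$. Under SETH, for no $\eps>0$ can binary CSO, ISO, IFO, LBO, $\ell$-SO, or NFA universality be decided in time $O^*(2^{(1-\eps)n})$.
\end{corollary}

In the same way, Theorem~\ref{thm:ifo} shows that under SETH, unrestricted IFO over alphabets of polynomial size cannot be decided in time $O^*(2^{n^{2-\gamma}})$ for any $\gamma>0$. This excludes the $O^*(2^n)$ algorithm asked for by Masopust and Osi\v{c}ka~\cite{MO}.

Several questions remain. For a fixed budget $d$, we know the exponent only up to a constant factor, although under SETH this factor tends to $1$ as $d$ grows. For $d\lambda=\Theta(n)$, we do not know the constant in the exponent, and Proposition~\ref{prop:cross} suggests that it is tied to orthogonal vectors in low dimension. We do not narrow the gap for $d=0$. Finally, Theorem~\ref{thm:ifo} uses a different signal in every step, and we do not know whether one signal suffices in its whole range.

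\appendix
\section{Proofs of Claims}

\begin{proof}[Proof of Claim~\ref{cl:size}]
We have $R\le W/\log^3W$, so $E=O(W/\log^2W)$, whereas $p_1>W/\log W$. This gives the first statement.

By the prime number theorem, only $o(r)$ primes are at most $W/\log W$, and the sum of the first $r$ primes is asymptotic to $\frac12r^2\ln r$. Since $r\sim W\ln2/\ln W$, we obtain
\[
  S(W)\sim\frac{(W\ln2)^2}{2\ln W}.
\]
For $W=\lceil\theta\lambda(n)\rceil$, the numerator is asymptotic to $\theta^2n\ln n$ and the denominator to $\ln n$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:guard}]
Consider a prime wheel of size $p$. Removing the alarms leaves the two intervals $\{0,\dots,E-1\}$ and $\{E+1,\dots,p-2\}$. After $a^t$, the tokens occupy a cyclic interval of length $p-E-R-1$, which exceeds $E$ by Claim~\ref{cl:size}. They therefore avoid the alarms exactly if they all lie in the second interval. The tokens began at $E+1,\dots,p-1-R$, so this happens exactly if $t\bmod p\le R-1$.
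\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:switch}]
Tokens enter the switch only at position $0$ of a wheel $X_\sigma$. Suppose that a token is there in step $\tau$. The ticks move it to position $\kappa_\tau$. It survives the signal only if $\kappa_\tau\ne0$, and it then goes to position $-\nu$ of $Y_{F(\sigma)}$ for each function $F$ that is defined on $\sigma$ and has an address of the form $(\kappa_\tau,\nu)$. Such a token survives the next step exactly if $\kappa_{\tau+1}=\nu$, and $\nu\neq0$.

The only consecutive steps with non-zero prescribed residues are phases $h+2$ and $h+3$ of a round $\rho\le T$, and there $(\kappa_\tau,\kappa_{\tau+1})$ is the address of $F_\rho$. So a token leaves the switch exactly if it came from the end of $\sigma$ in phase $h+1$ of such a round and $F_\rho(\sigma)$ is defined. It then leaves from $Y_{F_\rho(\sigma)}$ at the end of phase $h+3$.
\end{proof}

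\begin{proof}[Proof of Claim~\ref{cl:run}]
On a proper string, the controller supplies $I_\tau$ in each step $\tau$. By Claim~\ref{cl:guard}, the tokens on the guards disappear at the end of the step. By Claim~\ref{cl:switch} and the definition of $I_\tau$, tokens are put on the lanes only in phase $0$, and only at starts of slots.

A token on a lane advances one station per step. If it was put there in one round and is still there in phase $0$ of the next, it is at a station numbered at least $4$. It leaves the lane before phase $h+1$ of that round. Consequently, the end of a slot is occupied in phase $h+1$ exactly if its start was occupied in phase $0$ of the same round and the test, if there is one, was passed.

We show by induction on $\rho$ that the starts occupied in phase $0$ of round $\rho$ are exactly those of the slots $\sigma_\rho(C)$, where $C$ spans $\rho$ and all literals of $C$ in earlier rounds are false. For the clauses that begin in round $\rho$, the controller supplies the token. The slots $\sigma_\rho(C)$ are distinct, and the token of $C$ reaches the end of its slot exactly if $C$ has no true literal in round $\rho$. By Claim~\ref{cl:switch} and~\eqref{eq:F}, it then moves to the start of $\sigma_{\rho+1}(C)$, or to $q_{ns}$ if $\rho$ is the last round of $C$. No other token leaves the switch. This completes the induction, and it shows that $q_{ns}$ is reached exactly if some clause is false.

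No start is occupied in round $T+1$, so the lanes are empty before phase $h+1$ of that round. All prescribed residues of this round are $0$, so a token in the switch disappears in the step in which it is there. Finally, $I_{m+1}=\emptyset$. Hence no state other than $q_{ns}$ is occupied after step $m$.
\end{proof}

\end{document}
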